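# Sum-of-squares needs linearly many fairness constraints for exact inference in structured prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Globerson et al., $n$ binary labels are inferred from one noisy observation of each edge and node of a graph. Bello and Honorio observed that statistical parity constraints can make a semidefinite relaxation exact, even on a small grid. We determine how many constraints the sum-of-squares hierarchy needs.

On every connected bounded-degree graph, and for any $\delta n$ attributes whose span is well spread, the relaxation of level $\delta n$ fails with high probability. Yet one Gaussian attribute, or $O(n/\log n)$ random binary attributes, already determine the labels up to sign. On random graphs of logarithmic degree we find a sharp threshold, which the first level attains and polynomially many levels do not improve.

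Both lower bounds rest on an extension of Grigoriev's knapsack theorem from one symmetric equation to linearly many equations, with no symmetry or randomness assumed.

## 1 Introduction

Inference in structured prediction amounts to maximizing a sum of node and edge scores over exponentially many labelings. Globerson et al. [9] proposed a generative model in which the accuracy of such inference can be analyzed. In this model a semidefinite program (SDP) recovers every label on good expanders of large degree [1, 3, 11]. On a grid exact recovery is impossible, because a constant fraction of the nodes receive misleading observations.

Bello and Honorio [4] suggested that fairness offers a way around this obstacle. If the true labeling satisfies statistical parity with respect to $k$ attributes, then $k$ linear equations can be added to the SDP. They proved an improved error bound, and reported that two constraints gave exact recovery on a $4\times16$ grid. On graphs of bounded degree, however, their bound is $2n\,e^{-O(1)}$ whatever the attributes are, so it does not say whether the effect survives on large grids.

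A failure of the SDP would not settle the matter either. It is only the first level of the sum-of-squares (SoS) hierarchy, and the second level already performs better in this model [5]. Moreover, very few constraints determine the labels. The question is whether a tractable level of the hierarchy can use that information.

An answer requires SoS lower bounds for many dense linear equations over the hypercube. We know of three kinds of related results.

- Grigoriev [10] proved a linear degree bound for the single equation $\sum_j x_j=b$. His proof and later ones [15, 17] use its permutation symmetry.
- Ghosh et al. [8] treated random homogeneous equations. They allow as many as $n-n^{2/3+\epsilon}$ equations, more than we do, but reach only degree $n^{\Omega(\epsilon)}$.
- Saunderson et al. [18] gave a deterministic incoherence condition, for degree two.

**Contributions.** Theorem 1 is a deterministic lower bound of optimal order. Suppose that no $s$ coordinates carry more than a ninth of the squared norm of any combination of the equations. Then $\Omega(s)$ equations with a moderate right-hand side survive $\Omega(s)$ levels of SoS.

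Theorem 2 deduces that $\delta n$ spread attributes do not make level $\delta n$ exact on any connected bounded-degree graph. As in [4], the attributes are fixed and only the observations are random. For random attributes this separates the statistical threshold from the SoS threshold (Corollary 1).

Theorem 3 treats average degree $\rho\log n$, edge noise $p$ and $n^\beta$ Gaussian attributes. The threshold is $\rho(\sqrt{1-p}-\sqrt p)^2+\beta=1$, both for the SDP of [4] and for polynomially many levels above it.

## 2 Notation and problem formulation

For a vector $w$, we write $|w|$ for its Euclidean norm and $w_S$ for its restriction to $S\subseteq[n]$. We put $\langle w,w'\rangle_S=\sum_{j\in S}w_jw_j'$.

Functions on $\{\pm1\}^n$ carry the inner product and norm $\|\cdot\|$ of the uniform measure, so the monomials $x^S$ are orthonormal. The real functions of degree at most $d$ form the space $\mathcal P_d$. Define
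$$Nx^S=|S|\,x^S,\qquad \|f\|_{(\lambda)}=\|e^{\lambda N}f\| .$$

**Statistical parity.** A labeling $\bar y\in\{\pm1\}^n$ is *fair* for attributes $a_1,\dots,a_k\in\mathbb R^n$ if $\langle a_i,\bar y\rangle=0$ for all $i$. We denote the span of the attributes by $\mathcal A$.

**Problem definition.** We are given a graph $G=([n],E)$ and the attributes, and $\bar y$ is an unknown fair labeling. For each edge we observe $X_{uv}=\bar y_u\bar y_v$, flipped with probability $p\in(0,1/2)$. Off the edges, $X_{uv}=0$. For each node we observe $c_v=\bar y_v$, flipped with probability $q\in(0,1/2)$. All flips are independent. The estimator of [4] maximizes
$$\operatorname{score}(y)=\tfrac12y^\top Xy+\alpha\, c^\top y$$
over fair labelings. We allow any $\alpha\ge0$.

**The hierarchy.** A *pseudo-expectation of level* $D\ge1$ (degree $2D$) is a linear map $\tilde{\mathbb E}:\mathcal P_{2D}\to\mathbb R$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ for all $f\in\mathcal P_D$. It *satisfies* an affine equation $\ell=0$ if $\tilde{\mathbb E}[\ell g]=0$ for all $g\in\mathcal P_{2D-1}$. Set
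$$\mathrm{SoS}_D=\max\big\{\tilde{\mathbb E}\operatorname{score}(y):\ \tilde{\mathbb E}\text{ has level }D\text{ and satisfies }\langle a_i,y\rangle=0\text{ for all }i\big\}.$$
For $D=1$ and $\alpha=0$ this is the SDP of [4]: maximize $\langle X,Y\rangle$ subject to $Y\succeq0$, $Y_{jj}=1$ and $a_i^\top Ya_i=0$.

**Definition 1.** A subspace $W\subseteq\mathbb R^n$ is *$(s,\varepsilon)$-spread* if $|w_S|\le\varepsilon|w|$ for all $w\in W$ and all $S$ with $|S|\le s$.

## 3 The effect of statistical parity constraints on the hierarchy

We build a pseudo-expectation from the Fourier inversion formula for conditioning on linear equations, keeping only frequencies near the origin. In counting arguments such as [13] this is the main term. Here the equations may have no solution at all. We show that the main term is still almost positive, and then correct it so that positivity and the equations hold exactly.

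In Lemmas 1–4, $W$ is an $(s,1/2)$-spread subspace of dimension $k\ge1$, and the rows of $A\in\mathbb R^{k\times n}$ are an orthonormal basis of $W$. Put
$$Q_i=\sum_jA_{ij}x_j,\qquad I_d=\Big\{\sum_iQ_ig_i:\ g_i\in\mathcal P_{d-1}\Big\},\qquad L=\lfloor s/2\rfloor,\qquad r=\sqrt s/10 .$$
A hypothesis $k\le\gamma s$ forces $s\ge1/\gamma$. For small $\gamma$, factors such as $sC^k$ are therefore absorbed by $e^{-\Omega(s)}$.

### 3.1 Two algebraic estimates

Let $\partial_j$ be the derivative of a multilinear polynomial in $x_j$, and let $Z_i=\sum_jA_{ij}\partial_j$. The $Z_i$ commute, and multiplication by $Q_i$ equals $Z_i+Z_i^*$.

The commutator $M_{il}=[Z_i,Z_l^*]$ multiplies $x^S$ by $(\mathrm{Id}-2A_SA_S^\top)_{il}$, where $A_S$ consists of the columns in $S$. Spreadness gives $\|A_S\|\le1/2$ for $|S|\le s$. Hence
$$\sum_{i,l}\langle g_i,M_{il}g_l\rangle\ge\tfrac12\sum_i\|g_i\|^2\qquad\text{if all }\deg g_i\le s. \tag{1}$$
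Since $A^\top A\preceq\mathrm{Id}$ and $M_{ii}\preceq\mathrm{Id}$, we also have
$$\sum_i\|Z_iu\|^2\le\langle u,Nu\rangle,\qquad \sum_i\|Z_i^*u\|^2\le\langle u,Nu\rangle+k\|u\|^2. \tag{2}$$

The first lemma is a discrete form of Hörmander's $L^2$ method [12].

**Lemma 1.** Let $\lambda>0$ and $1\le d\le s$. Every $h\in I_d$ can be written as $\sum_iQ_ig_i$ with $g_i\in\mathcal P_{d-1}$ and
$$\sum_i\|g_i\|_{(\lambda)}^2\le\|h\|_{(\lambda)}^2/\sinh2\lambda .$$

*Proof.* The operators $T_i=e^{\lambda N}Q_ie^{-\lambda N}=e^\lambda Z_i^*+e^{-\lambda}Z_i$ commute, and $[T_i^*,T_l]=2\sinh(2\lambda)M_{il}$. Write $e^{\lambda N}h=\sum_iT_ig_i$ with $g_i\in\mathcal P_{d-1}$ and $\sum_i\|g_i\|^2$ minimal. Then
$$\|h\|_{(\lambda)}^2=2\sinh(2\lambda)\sum_{i,l}\langle g_i,M_{il}g_l\rangle+\sum_{i,l}\langle T_l^*g_i,T_i^*g_l\rangle .$$
We show that each degree contributes a nonnegative amount to the last sum.

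For $u\in\mathcal P_{d-2}$ we may add $T_lu$ to $g_i$ and subtract $T_iu$ from $g_l$. By minimality, $T_l^*g_i$ and $T_i^*g_l$ agree in degrees at most $d-2$. These degrees therefore contribute a sum of squares.

In degree $d'\in\{d-1,d\}$, the component of $T_l^*g_i$ is $e^{-\lambda}Z_l^*u_i$, where $u_i$ is the part of $g_i$ of degree $d'-1$. By (1),
$$\sum_{i,l}\langle Z_l^*u_i,Z_i^*u_l\rangle=\sum_{i,l}\langle u_i,M_{il}u_l\rangle+\Big\|\sum_iZ_iu_i\Big\|^2\ge0 .$$

Applying (1) to the first sum, the polynomials $e^{-\lambda N}g_i$ give the required representation. ∎

The next lemma says that, modulo $I_L$, the weight has little effect on polynomials of low degree.

**Lemma 2.** For every $\varepsilon\in(0,1)$ there is $\gamma\in(0,1/4]$ with the following property. Suppose that $k\le\gamma s$, $\deg f\le\gamma s$ and $f\notin I_L$. Then $F(\lambda)=\min_{h\in I_L}\|f-h\|_{(\lambda)}$ satisfies $F(2)\le e^{\varepsilon s}F(0)$.

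*Proof.* For $\lambda>0$, let $P$ be the orthogonal projection in $\mathcal P_L$ onto $(e^{\lambda N}I_L)^\perp$, and let $P^\perp=\mathrm{Id}-P$. The vector $u=Pe^{\lambda N}f$ is smooth in $\lambda$, and $F=\|u\|$.

Differentiating the relations $e^{-\lambda N}u\in f+I_L$ and $e^{\lambda N}u\perp I_L$ gives
$$u'=PNu-P^\perp Nu .$$
Thus $\nu:=(\log F)'=\langle u,Nu\rangle/\|u\|^2$. Since $\|PNu\|\ge\nu\|u\|$,
$$\nu'=2\,\frac{\|PNu\|^2-\|P^\perp Nu\|^2}{\|u\|^2}-2\nu^2\ \ge\ -2\,\frac{\|P^\perp Nu\|^2}{\|u\|^2}.$$

We have $NT_i=T_i(N+1)-2e^{-\lambda}Z_i$ and $u\perp T_i\mathcal P_{L-1}$. So for $g_i\in\mathcal P_{L-1}$,
$$\Big\langle Nu,\sum_iT_ig_i\Big\rangle=-2e^{-\lambda}\sum_i\langle Z_i^*u,g_i\rangle .$$
Lemma 1 and (2) now give $\|P^\perp Nu\|^2\le4e^{-2\lambda}(\nu+k)\|u\|^2/\sinh2\lambda$. Therefore
$$\nu'\ge-\frac{16e^{-4\lambda}}{1-e^{-4\lambda}}\,(\nu+k),$$
which means that $(\nu+k)(1-e^{-4\lambda})^4$ is nondecreasing.

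In particular $\nu$ has a limit as $\lambda\to\infty$. The limit is at most $\deg f$, because $F(\lambda)\le e^{\lambda\deg f}\|f\|$. Hence $\nu(\lambda)\le2\gamma s(1-e^{-4\lambda})^{-4}$.

Integrate over $[\varepsilon,2]$ and use $F(\varepsilon)\le e^{\varepsilon L}F(0)$ to obtain
$$\log\frac{F(2)}{F(0)}\le\frac{\varepsilon s}2+4\gamma s(1-e^{-4\varepsilon})^{-4}.$$
This is at most $\varepsilon s$ for small $\gamma$. ∎

### 3.2 Positivity of the main Fourier term

Let $\phi$ be uniform on $(\mathbb R/2\pi\mathbb Z)^n$, and let $J$ be an independent uniform subset of $[n]$. We work in the complex $L^2$ space of the pair $(J,\phi)$. For a function $g$ on the cube, define
$$\psi_g(J,\phi)=2^{n/2}\,\mathbb E_x\big[g(x)e^{\mathrm i\langle\phi,x\rangle}\big].$$
The map $g\mapsto\psi_g$ is an isometry. If $\tau_t$ denotes the translation $\phi\mapsto\phi+t$, then $\tau_t\psi_g=\psi_{ge^{\mathrm i\langle t,x\rangle}}$. Put
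$$G_t(J,\phi)=\sum_{j\in J}\big(\cos(2\phi_j+2t_j)-\cos2\phi_j\big).$$

**Lemma 3.** Let $g,h$ be complex functions on the cube and let $t\in\mathbb R^n$.

(a) $\|ge^{\mathrm i\langle t,x\rangle}\|_{(1)}\le e^{7|t|^2}\|g\|_{(2)}$.

(b) $\mathbb E_{J,\phi}\big[e^{G_t/16}|\psi_g|^2\big]\le\exp\big(-\frac1{64}\sum_j\sin^2t_j\big)\,\|g\|_{(2)}^2$.

(c) If $\omega$ depends only on $(J,\phi_J)$ and all monomials of $h$ have degree at least $L$, then
$$|\langle\psi_h,\omega\psi_g\rangle|\le e^{-L/4}\,\sup|\omega|\,\|h\|\,\|g\|_{(1)} .$$

*Proof.* Both (b) and the square of (a) compare tensor products of positive semidefinite forms. So we may take $n=1$ and $g=u+vx$.

(a) The squared left side is
$$|u|^2+|v|^2+(e^2-1)|\mathrm iu\sin t+v\cos t|^2\le(1+13t^2)|u|^2+14|v|^2\le e^{13t^2}\big(|u|^2+e^4|v|^2\big).$$

(b) Here $\psi_g=\sqrt2(u\cos\phi+\mathrm iv\sin\phi)$. Let $\sigma=|\sin t|$ and $\Delta=\cos(2\phi+2t)-\cos2\phi$. Then $|\Delta|\le2\sigma$ and $\mathbb E[2\Delta\cos^2\phi]=-\sigma^2$.

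Averaging over $J$ gives the weight $1+w$, where $w=(e^{\Delta/16}-1)/2$. It satisfies $|w|\le\sigma/8$ and $w\le\Delta/32+\sigma^2/128$. The left side is thus at most
$$\Big(1-\frac{3\sigma^2}{128}\Big)|u|^2+\frac\sigma4|u||v|+2|v|^2\le\Big(1-\frac{\sigma^2}{64}\Big)|u|^2+4|v|^2\le e^{-\sigma^2/64}\big(|u|^2+e^4|v|^2\big).$$

(c) Fix $J$ and write $h=\sum_{T\subseteq J^c}h_T(x_J)\,x^T$, and similarly for $g$. Integration over $\phi_{J^c}$ removes the cross terms. So for this $J$ the inner product has modulus at most
$$\sup|\omega|\sum_T\|h_T\|\|g_T\|\le\sup|\omega|\,\Big(\sum_Te^{-2|T|}\|h_T\|^2\Big)^{1/2}\|g\|_{(1)} .$$
Now average over $J$, using Jensen's inequality and $\mathbb E_Je^{-2|S\setminus J|}=\big(\frac{1+e^{-2}}2\big)^{|S|}\le e^{-|S|/2}$. ∎

Let $W_R=\{t\in W:|t|\le R\}$, and let $\operatorname{avg}_t$ denote the uniform average over $W_r$. The main Fourier term is
$$B(g)=\operatorname{avg}_t\,\mathbb E_x\big[g(x)e^{\mathrm i\langle t,x\rangle}\big],$$
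which is real for real $g$.

Its positivity comes from an equivalence relation. Outside a set of negligible mass, "differing by an element of $W_r$" is transitive on the torus. This is a continuous analogue of the equivalence classes in the SoS lower bound for parity equations [19].

**Lemma 4.** There is an absolute constant $c_1\in(0,1/2)$ such that the following hold whenever $k\le c_1s$.

(a) $|B(g)|\le e^{-c_1s}\|g\|_{(1)}$ for all $g\in I_{2L}$.

(b) $B(f^2)\ge\frac12\,4^{-k}\operatorname{dist}(f,I_L)^2-e^{-c_1s}\|f\|_{(2)}^2$ for all $f\in\mathcal P_L$, where the distance is unweighted.

*Proof.* If $t\in W$ and $|t|^2\le s$, then at most $s$ coordinates of $t$ exceed $1$ in modulus. By spreadness,
$$\sum_j\sin^2t_j\ge\tfrac34\sin^2(1)\,|t|^2\ge\tfrac12|t|^2. \tag{3}$$

(a) By Lemma 1, write $g=\sum_iQ_ig_i$ with $\sum_i\|g_i\|_{(1)}^2\le\|g\|_{(1)}^2$. Use coordinates $t=A^\top\theta$. The vector field $V_i(\theta)=\mathbb E[g_ie^{\mathrm i\langle t,x\rangle}]$ has divergence $\mathrm i\,\mathbb E[ge^{\mathrm i\langle t,x\rangle}]$. On the sphere $|\theta|=r$, Cauchy–Schwarz and (3) give
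$$|V_i|\le\|g_i\|_{(1)}\prod_j\big(\cos^2t_j+e^{-2}\sin^2t_j\big)^{1/2}\le e^{-r^2/5}\|g_i\|_{(1)} .$$
The divergence theorem yields $|B(g)|\le(k/r)e^{-r^2/5}\|g\|_{(1)}$, which suffices.

(b) *Step 1: a set carrying almost all the mass.* Define the open sets
$$\mathcal K_0=\{(J,\phi):\ G_t<0\text{ for all }t\in W\text{ with }r/4\le|t|\le3r\},\qquad \mathcal K=\mathcal K_0+W_{r/4}.$$
Translations act on $\phi$, and we suppress $J$ from the notation. Membership in either set depends only on $(J,\phi_J)$.

Outside $\mathcal K_0$, some $t$ in the shell has $G_t\ge0$. The Hessian of $t\mapsto G_t$ is at least $-4\,\mathrm{Id}$. By Jensen's inequality, the average of $e^{G/16}$ over $t+W_{r/40}$ is then at least $e^{-r^2/12800}$. Consequently
$$\mathbf 1_{\mathcal K_0^c}\le\frac{e^{r^2/12800}}{\operatorname{vol}W_{r/40}}\int_{t\in W,\ r/5\le|t|\le4r}e^{G_t/16}\,dt .$$
Multiply by $|\psi_f|^2$ and apply Lemma 3(b) and (3):
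$$\|\mathbf 1_{\mathcal K^c}\psi_f\|^2\le160^k\,e^{r^2/12800-r^2/3200}\,\|f\|_{(2)}^2\le e^{-\Omega(s)}\|f\|_{(2)}^2 . \tag{4}$$

*Step 2: the equivalence relation.* We have $G_t(\phi)=-G_{-t}(\phi+t)$. So if $\phi,\phi+t\in\mathcal K_0$ and $t\in W_{3r}$, then $|t|<r/4$. The triangle inequality gives
$$\phi,\ \phi+t\in\mathcal K\ \text{ and }\ t\in W_{2r}\quad\Longrightarrow\quad t\in W_r . \tag{5}$$

For $\phi\in\mathcal K$, let
$$\Gamma(\phi)=\{t\in W_r:\phi+t\in\mathcal K\},\qquad v(\phi)=\operatorname{vol}\Gamma(\phi)/\operatorname{vol}W_r .$$
The set $\Gamma(\phi)$ contains a ball of radius $r/4$, so $v\ge4^{-k}$. By (5), $\Gamma(\phi+t)=\Gamma(\phi)-t$ for every $t\in\Gamma(\phi)$.

Consider the self-adjoint operator $K=\operatorname{avg}_t\mathbf 1_{\mathcal K}\tau_t\mathbf 1_{\mathcal K}$. The last identity shows that $v$ and every function $K\psi$ are constant on each set $\phi+\Gamma(\phi)$. Hence $K$ commutes with multiplication by $v$, and $K^2=vK$. It follows that $\Pi=v^{-1}K$, extended by zero off $\mathcal K$, is an orthogonal projection, and that $K=\Pi v\Pi$.

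Since $B(f^2)=\operatorname{avg}_t\langle\psi_f,\tau_t\psi_f\rangle$, we obtain from (4)
$$B(f^2)\ge\langle\psi_f,K\psi_f\rangle-2\|f\|\,\|\mathbf 1_{\mathcal K^c}\psi_f\|\ge4^{-k}\|\Pi\psi_f\|^2-e^{-\Omega(s)}\|f\|_{(2)}^2 . \tag{6}$$

*Step 3: a lower bound on $\|\Pi\psi_f\|$.* We may assume $f\notin I_L$. Choose a unit vector $\xi\in\mathcal P_L$ orthogonal to $I_L$ with $\langle\xi,f\rangle=\operatorname{dist}(f,I_L)$. Then
$$\operatorname{dist}(f,I_L)=\langle\psi_\xi,\psi_f\rangle\le\|\Pi\psi_f\|+\|\mathbf 1_{\mathcal K^c}\psi_f\|+\big|\langle(\Pi-\mathbf 1_{\mathcal K})\psi_\xi,\psi_f\rangle\big| . \tag{7}$$

For $t\in W_r$ put $h_t=\mathrm i\langle t,x\rangle\xi$. Since $\xi\perp I_L$, all monomials of $h_t$ have degree at least $L$. By (2), $\|h_t\|\le2r\sqrt{L+k}\le s$.

Put $\omega_t(\phi)=\mathbf 1_{\mathcal K}(\phi)\mathbf 1_{\mathcal K}(\phi+t)/v(\phi)$. This function depends only on $(J,\phi_J)$ and is at most $4^k$. Since $\operatorname{avg}_t\omega_t=\mathbf 1_{\mathcal K}$,
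$$(\Pi-\mathbf 1_{\mathcal K})\psi_\xi=\operatorname{avg}_t\,\omega_t\,(\tau_t\psi_\xi-\psi_\xi)=\operatorname{avg}_t\int_0^1\omega_t\,\tau_{\sigma t}\psi_{h_t}\,d\sigma .$$
By Lemma 3(c) and (a),
$$|\langle\omega_t\tau_{\sigma t}\psi_{h_t},\psi_f\rangle|=\big|\langle\psi_{h_t},(\tau_{-\sigma t}\omega_t)\,\psi_{fe^{-\mathrm i\sigma\langle t,x\rangle}}\rangle\big|\le4^k s\,e^{7r^2-L/4}\|f\|_{(2)} .$$
This is $e^{-\Omega(s)}\|f\|_{(2)}$, because $7r^2=0.07s$ and $L/4\ge s/8-1/4$.

Thus (4) and (7) give $\|\Pi\psi_f\|^2\ge\frac12\operatorname{dist}(f,I_L)^2-e^{-\Omega(s)}\|f\|_{(2)}^2$. Substitute this into (6). ∎

### 3.3 Main results

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Let $W\subseteq\mathbb R^n$ be $(s,1/3)$-spread with $1\le\dim W\le c_0s$, and let $z\in\mathbb R^n$ satisfy $|z|^2\le c_0s$. Then for every $D\le c_0s$, some pseudo-expectation of level $D$ on $\{\pm1\}^n$ satisfies
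$$\langle w,x\rangle=\langle w,z\rangle\qquad\text{for all }w\in W .$$

*Proof.* *The homogeneous case.* We first prove the following claim, for a small absolute constant $\gamma>0$. If $W$ is $(s,1/2)$-spread of dimension $k\le\gamma s$, then there is a linear functional $\Phi$ on $\mathcal P_{2L}$ that vanishes on $I_{2L}$ and satisfies
$$\Phi(f^2)>0\qquad\text{whenever }\deg f\le\gamma s\text{ and }f\notin I_L . \tag{8}$$

Let $R$ be the projection of $\mathcal P_{2L}$ onto $I_{2L}$ that is orthogonal for $\|\cdot\|_{(1)}$, and set $\Phi(g)=B(g-Rg)$. (A correction by projection is also used in [8].) By Lemma 4(a),
$$|\Phi(g)-B(g)|\le e^{-c_1s}\|g\|_{(1)} .$$

Bonami's inequality states that $\mathbb E g_d^4\le9^d\|g_d\|^4$ for $g_d$ of degree $d$ [16, Section 9.1]. Applied to the homogeneous parts $g_d$ of $g$, it gives
$$\|g^2\|_{(1)}\le\Big(\sum_d(e\sqrt3)^d\|g_d\|\Big)^2\le2\|g\|_{(2)}^2 .$$

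Take $f$ as in (8), and choose $g\in f+I_L$ with $\|g\|_{(2)}=F(2)$. Then $f^2-g^2\in I_{2L}$. Lemma 4(b), followed by Lemma 2 with $\varepsilon=c_1/4$, gives
$$\Phi(f^2)=\Phi(g^2)\ge\tfrac12\,4^{-k}F(0)^2-3e^{-c_1s}F(2)^2\ge\Big(\tfrac12\,4^{-k}e^{-c_1s/2}-3e^{-c_1s}\Big)F(2)^2 .$$
This is positive for small $\gamma$, which proves the claim. For $f\in I_L$ we have $\Phi(f^2)=0$.

*The general case.* Let $c_0=\gamma/11$ and $m=\lfloor9|z|^2\rfloor+1\le10c_0s$. Add $m$ variables and consider
$$\widetilde W=\Big\{\big(w,\,-\tfrac1m\langle w,z\rangle\mathbf 1_m\big):w\in W\Big\}.$$
The new coordinates carry squared norm at most $|w|^2/9$. Since $2/9\le1/4$, the space $\widetilde W$ is $(s,1/2)$-spread. Let $\Phi$ and $\widetilde I_d$ be the associated objects. Let $\chi$ be the indicator that all new variables equal $1$. It has degree $m$, and $\chi^2=\chi$.

We check that $\chi\notin\widetilde I_L$. Otherwise, setting the new variables to $1$ gives an identity
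$$1=\sum_i(Q_i-b_i)g_i,\qquad \deg g_i<L,$$
where the $Q_i$ belong to $W$ and $b=Az$. Choose such an identity with $d=\max_i\deg g_i$ minimal. Subject to that, let the degree-$d$ parts $u_i$ of the $g_i$ have minimal total squared norm.

For $u$ of degree $d-1$, we may add $(Q_l-b_l)u$ to $g_i$ and subtract $(Q_i-b_i)u$ from $g_l$. Minimality therefore gives $Z_lu_i=Z_iu_l$. By (1),
$$\Big\|\sum_iZ_i^*u_i\Big\|^2=\sum_{i,l}\langle u_i,M_{il}u_l\rangle+\sum_{i,l}\|Z_lu_i\|^2>0 .$$
But $\sum_iZ_i^*u_i$ is the degree-$(d+1)$ part of the constant $1$, a contradiction.

Hence $\Phi(\chi)>0$ by (8). For functions $g$ of the original variables, define $\tilde{\mathbb E}g=\Phi(\chi g)/\Phi(\chi)$. For $f\in\mathcal P_D$ we have $\deg(\chi f)\le\gamma s$, so $\tilde{\mathbb E}f^2=\Phi((\chi f)^2)/\Phi(\chi)\ge0$. For $g\in\mathcal P_{2D-1}$ and $w\in W$, the product $\langle w,x-z\rangle\chi g$ lies in $\widetilde I_{2L}$. So $\tilde{\mathbb E}$ satisfies the equations. ∎

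**Remark 1.** The level is optimal up to a constant. The equation $x_1+\dots+x_m=0$ with $m$ odd is $(m/9,1/3)$-spread, and it is refuted at level $m$.

We return to inference. Define the *margin* of a node by $h_v=\bar y_v\big(\sum_uX_{uv}\bar y_u+\alpha c_v\big)$, and let $\mathcal A'=\mathcal A\oplus\mathbb R\bar y$.

**Lemma 5.** Let $U\ne\emptyset$ be an independent set of $G$ with $h_v\le-1$ for all $v\in U$. Suppose that $k+1\le c_0s$, that $\{w_U:w\in\mathcal A'\}$ is $(s,1/3)$-spread, and that
$$\langle a,\bar y\rangle_U^2\le c_0s\,|(a+\zeta\bar y)_U|^2\qquad\text{for all }a\in\mathcal A,\ \zeta\in\mathbb R . \tag{9}$$
Then $\mathrm{SoS}_D\ge\operatorname{score}(\bar y)+|U|$ for all $D\le c_0s$.

*Proof.* By (9), the functional $(a+\zeta\bar y)_U\mapsto\langle a,\bar y\rangle_U$ is well defined and is represented by some $z\in\mathbb R^U$ with $|z|^2\le c_0s$. Theorem 1 gives a pseudo-expectation in the variables $y_U$ that satisfies
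$$\langle a,y\rangle_U=\langle a,\bar y\rangle_U\quad(a\in\mathcal A),\qquad \langle\bar y,y\rangle_U=0 .$$
Set $y_v=\bar y_v$ for $v\notin U$. All fairness constraints are then satisfied.

Each $1-\bar y_vy_v$ is half the square of an affine function, so its pseudo-expectation is nonnegative. Since $U$ is independent,
$$\tilde{\mathbb E}\operatorname{score}(y)-\operatorname{score}(\bar y)=\sum_{v\in U}(-h_v)\,\tilde{\mathbb E}[1-\bar y_vy_v]\ge\sum_{v\in U}\tilde{\mathbb E}[1-\bar y_vy_v]=|U| .\qquad∎$$

**Theorem 2.** For all $d\ge2$ and $p,q\in(0,1/2)$ there is $\varepsilon>0$ such that, for every $\eta>0$, the following holds for some $\delta>0$ and all large $n$.

Let $G$ be any connected graph of maximum degree at most $d$. Take any $k\le\delta n$ attributes whose span is $(\eta n,\varepsilon)$-spread, any fair $\bar y$, and any $\alpha\ge0$. Then with probability at least $1-e^{-\delta n}$,
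$$\mathrm{SoS}_D\ge\operatorname{score}(\bar y)+\delta n\qquad\text{for all }D\le\delta n .$$
Moreover, every optimal pseudo-expectation at these levels has linear error:
$$\sum_{uv\in E}\tilde{\mathbb E}[1-\bar y_u\bar y_vy_uy_v]+\alpha\sum_v\tilde{\mathbb E}[1-\bar y_vy_v]\ge\delta n .$$

*Proof.* We construct a set $U$ for Lemma 5 that contains every node with the same probability. Mark each node independently with probability $1/2$. Give each node $v$ an independent coin that succeeds with probability $(p/2)^{d-\deg v}$. Put $v$ in $U$ if:

- its node observation and all its edge observations are flipped;
- it is marked and none of its neighbors is;
- its coin succeeds.

Then $U$ is an independent set, $h_v\le-1$ on $U$, and $\Pr(v\in U)=\mu:=\frac q2(p/2)^d$ for every $v$.

Color the nodes with $b=d^2+1$ colors so that nodes of one color are at distance at least three. Within a color class, the events $v\in U$ are independent. Set $\kappa=\sqrt{\mu/(4b)}$ and $\varepsilon=\kappa/12$. We may assume $\eta\le\varepsilon^2$. Since $\bar y\perp\mathcal A$, the space $\mathcal A'$ is then $(\eta n,2\varepsilon)$-spread.

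*Spreadness on $U$.* Fix a unit vector $w\in\mathcal A'$. The coordinates with $w_j^2\le1/(\eta n)$ carry squared norm at least $1/2$, and those in some color class carry at least $1/(2b)$. The Chernoff bound gives $|w_U|\ge\kappa$ except with probability $e^{-\kappa^2\eta n/4}$.

A $(\kappa/2)$-net of the unit sphere of $\mathcal A'$ needs at most $(1+4/\kappa)^{k+1}$ points. So for small $\delta$, with probability $1-e^{-\Omega(n)}$,
$$|w_U|\ge\tfrac\kappa2|w|\qquad\text{for all }w\in\mathcal A' . \tag{10}$$
On this event the restriction of $\mathcal A'$ to $U$ is $(\eta n,1/3)$-spread. Taking $w=\bar y$ gives $|U|\ge\kappa^2n/4$.

*Condition (9).* For a unit vector $a\in\mathcal A$, fairness of $\bar y$ gives
$$\langle a,\bar y\rangle_U=\sum_va_v\bar y_v(\mathbf 1_{v\in U}-\mu).$$
Apply Hoeffding's inequality in each color class, and take a union bound over a $1/2$-net. Except with probability $2b\,5^ke^{-2t^2/b^2}$, we get $|\langle a,\bar y\rangle_U|\le2t|a|$ for all $a\in\mathcal A$.

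Take $t=\kappa\sqrt{c_0\eta n}/4$, so that this probability is $e^{-\Omega(n)}$ for small $\delta$. By orthogonality and (10), $|a|\le\frac2\kappa|(a+\zeta\bar y)_U|$. Hence (9) holds with $s=\eta n$, and Lemma 5 proves the first assertion.

For the second, the terms of the displayed error are nonnegative, and $\tilde{\mathbb E}\operatorname{score}(y)-\operatorname{score}(\bar y)$ is a sum of the same terms with signs $\pm1$. ∎

**Remark 2.** Some hypothesis on the attributes is necessary. The single attribute $\big((n-1)\bar y_1,-\bar y_2,\dots,-\bar y_n\big)$ displays the labels, and it makes $\bar y\bar y^\top$ the only feasible point of the SDP.

## 4 Discussion

We now compare Theorem 2 with what is statistically possible. In this section $n$ is even. *Gaussian* attributes are independent standard normal vectors in $\bar y^\perp$. *Binary* attributes are independent and uniform in $\{\pm1\}^n\cap\bar y^\perp$. In both cases they are independent of the graph and the noise.

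### 4.1 On random attributes

**Lemma 6.** For every $\varepsilon>0$ there are $\eta,\delta>0$ with the following property. Fix a set $U$ of size $m\le n/2$, and draw $k\le\delta m$ Gaussian or binary attributes. With probability $1-e^{-\Omega(m)}$, every $a\in\mathcal A$ and every $S\subseteq U$ with $|S|\le\eta m$ satisfy
$$|a_S|\le\varepsilon|a_U|,\qquad|\langle a,\bar y\rangle_U|\le\varepsilon\sqrt m\,|a_U| .$$

*Proof.* The law of one attribute on $U$ has density $O(\sqrt{n/(n-m)})=O(1)$ with respect to the law with independent entries. At the cost of a factor $C^k$ in the failure probability, we may therefore assume that all entries on $U$ are independent.

We use [20, Theorem 4.6.1]. For an $m'\times k$ matrix $M$ with independent, centered, isotropic subgaussian rows, with probability at least $1-2e^{-t^2}$, all unit vectors $\theta$ satisfy $\big||M\theta|-\sqrt{m'}\big|\le C(\sqrt k+t)$.

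Take $t^2=2\eta\log(e/\eta)\,m$, with $\eta$ small and then $\delta$ small. Apply the bound to three kinds of matrices:

- The $m\times k$ attribute matrix has least singular value at least $\sqrt m/2$.
- By a union bound, all its submatrices with $\lfloor\eta m\rfloor$ rows have norm at most $\varepsilon\sqrt m/2$.
- The row $(\langle a_i,\bar y\rangle_U/\sqrt m)_{i\le k}$ has norm at most $\varepsilon\sqrt m/2$.

Both claims follow. ∎

**Corollary 1.** Fix $d,p,q$, and let $G$ be connected with maximum degree at most $d$. There is $\delta>0$ such that each of the following holds with probability $1-o(1)$.

(a) With $k\ge1$ Gaussian attributes, or $k\ge3n/\log_2n$ binary attributes, the only fair labelings are $\pm\bar y$.

(b) With $k\le\delta n$ attributes of either kind, the conclusions of Theorem 2 hold for all $D\le\delta n$.

*Proof.* (a) The Gaussian case holds almost surely. The binary case is the coin-weighing argument of Erdős and Rényi [7].

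Let $y$ be at distance $j\in[1,n/2]$ from $\bar y$ or $-\bar y$. It is fair for one attribute exactly when $j$ given entries of a random balanced sign vector sum to zero. This is impossible for odd $j$. For even $j$ it has probability
$$\binom j{j/2}\binom{n-j}{(n-j)/2}\Big/\binom n{n/2}\le\min\{2/3,\ C/\sqrt j\}.$$
Splitting at $j=n/\log^3n$, the expected number of other fair labelings is at most
$$e^{o(n/\log n)}(2/3)^k+2^n\big(C^2\log^3n/n\big)^{k/2}=o(1).$$

(b) Lemma 6, applied to two halves of $[n]$, shows that $\mathcal A$ is $(\eta n/2,\varepsilon)$-spread. Apply Theorem 2. ∎

Both linear orders in (b) are optimal. With $n-1$ Gaussian attributes the first level is exact, and level $n$ solves the combinatorial problem. The effect seen on 64 nodes in [4] therefore does not persist on large grids for such attributes, unless there are linearly many of them.

The logarithmic gap for binary attributes parallels the gap between exhaustive search and known algorithms for randomly pooled data [6].

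### 4.2 On graphs of logarithmic degree

Let $H=(\sqrt{1-p}-\sqrt p)^2$. On an Erdős–Rényi graph with edge probability $\rho\log n/n$ and no constraints, the exact recovery threshold is $\rho H=1$ [11]. Fairness constraints move it as follows.

**Theorem 3.** Fix $\rho>0$, $p\in(0,1/2)$ and $\beta\in(0,1)$. Let $G$ be such a graph, let $\alpha=0$, and draw $k=\lceil n^\beta\rceil$ Gaussian attributes.

(a) If $\rho H+\beta>1$, then with probability $1-o(1)$ the matrix $\bar y\bar y^\top$ is the unique optimum of the SDP.

(b) If $\rho H+\beta<1$, then for every fixed $\gamma<1-\rho H$, with probability $1-o(1)$ we have $\mathrm{SoS}_D>\operatorname{score}(\bar y)$ for all $D\le n^\gamma$.

*Proof.* After changing signs we may assume $\bar y=\mathbf 1$, so that $h=X\mathbf 1$.

(a) For fixed small $\varepsilon>0$, the Chernoff bound with parameter $\frac12\log\frac{1-p}p$ gives
$$\Pr(h_v\le2\varepsilon\log n)\le n^{-\rho H+O(\varepsilon)}.$$
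By Markov's inequality, the set $S=\{v:h_v\le2\varepsilon\log n\}$ has size at most $n^{\beta-\varepsilon}$ with high probability. Also with high probability, all degrees are at most $C\log n$ for a constant $C\ge1$, and $\|X-\mathbb EX\|=O(\sqrt{\log n})$ [2].

We repair the margins on $S$ with a vector from $\mathcal A$, in the manner of dual certificates in compressed sensing. Let
$$w=\frac{2C\log n}k\sum_i\langle a_i,\mathbf 1_S\rangle\,a_i .$$
Given $X$, its mean is $2C\log n\,(\mathbf 1_S-\frac{|S|}n\mathbf 1)$. By Bernstein's inequality, with high probability every coordinate is within $O(\log n\sqrt{|S|\log n/k})=o(1)$ of its mean. So $h_v+w_v\ge\varepsilon\log n$ for all $v$. Put
$$\Lambda=\operatorname{diag}(h+w)-X-\tfrac1n(w\mathbf 1^\top+\mathbf 1w^\top).$$
Since $w\perp\mathbf 1$, we have $\Lambda\mathbf 1=0$. For a unit vector $u\perp\mathbf 1$ we have $u^\top(\mathbb EX)u\le0$, and hence $u^\top\Lambda u\ge\varepsilon\log n-O(\sqrt{\log n})>0$.

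Every feasible $Y$ satisfies $Yw=0$. Therefore $\langle X,\mathbf 1\mathbf 1^\top-Y\rangle=\langle\Lambda,Y\rangle\ge0$, with equality only for $Y=\mathbf 1\mathbf 1^\top$.

(b) Choose $\gamma'$ with $\max(\beta,\gamma)<\gamma'<1-\rho H$. Fix a set $T$ of $\lfloor n/\log^2n\rfloor$ nodes, and let $j=\lfloor\rho\sqrt{p(1-p)}\log n\rfloor$.

By Stirling's formula, a node of $T$ has exactly $j$ correct and $j+1$ flipped edges to $T^c$ with probability $n^{-\rho H-o(1)}$. These events are independent of each other and of $G[T]$. Each node is isolated in $G[T]$ with probability $1-o(1)$. So with high probability there is an independent set $U$ of $m=\lceil n^{\gamma'}\rceil$ nodes of margin $-1$, chosen without looking at the attributes.

Apply Lemma 6 with $\varepsilon=1/6$ to obtain $\eta$, which we may take to be at most $1/36$. Apply it again with $\varepsilon'=\min\{1/2,\sqrt{c_0\eta/2}\}$. The second application gives
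$$|(a+\zeta\mathbf 1)_U|^2\ge\tfrac12\big(|a_U|^2+\zeta^2m\big)\qquad(a\in\mathcal A,\ \zeta\in\mathbb R),$$
and with it (9) for $s=\eta m$. Combined with the first application, this inequality also shows that the restriction of $\mathcal A'$ to $U$ is $(\eta m,1/3)$-spread. Since $k$ and $n^\gamma$ are $o(m)$, Lemma 5 completes the proof. ∎

## 5 Concluding remarks

In the models studied here, the number of fairness constraints that the hierarchy needs is governed by the number of misleading nodes, even when far fewer constraints identify the labels. At bounded degree it is linear in $n$. At logarithmic degree it is $n^{1-\rho H+o(1)}$ when $\rho H<1$, and the SDP of Bello and Honorio attains this exponent.

Our lower bounds concern the optima of the relaxations. They do not exclude arbitrary post-processing, or algorithms such as lattice reduction that exploit very precise real data [14]. We have not optimized the constants. It remains open to find the sharp constant in the linear regime, and to decide whether the restriction on $\dim W$ in Theorem 1 can be removed.
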